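\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Kbar}{K_{\overline{U}}}

\begin{document}

\title{On the Reverse Oblivious Transfer Capacity of Degraded Wiretapped Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice transmits to Bob over an erasure channel, and an eavesdropper Eve sees a further erased copy of Bob's output. We ask how fast string oblivious transfer (OT) can run \emph{against} the direction of this channel, with Bob holding the strings and Alice choosing. For honest-but-curious users with unlimited public discussion, we determine the 1-of-$N$ OT capacity for every $N$ and every prime-power alphabet size, both when Eve may collude with a user and when she may not. For 1-of-2 OT over the binary channel, the reverse capacity with collusion is at least the forward capacity without collusion, and exceeds it by an unbounded factor as Bob's erasures become rare. The formulas extend to any symmetric degraded eavesdropper whose posterior probability of an erasure at Bob, given also the channel input, never exceeds an explicit threshold.
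\end{abstract}

\section{Introduction}
\label{sec:intro}

Two users who do not trust each other can compute any function of their data securely if they have access to oblivious transfer (OT)~\cite{Kilian88}, and a noisy channel between them is enough to provide OT~\cite{CK88}. In 1-of-$N$ string OT, one user holds $N$ strings and the other selects one of them. The selection must stay hidden from the first user, and the remaining strings from the second.

The best string length per channel use is the OT capacity, introduced by Nascimento and Winter~\cite{NW08}. We consider honest-but-curious users, who execute the protocol faithfully and then infer what they can. For such users, Ahlswede and Csisz\'ar~\cite{AC13} gave a general upper bound and showed that the 1-of-2 OT capacity of a binary erasure channel BEC($\epsilon$) is $\min\{\epsilon,1-\epsilon\}$. Rao and Prabhakaran~\cite{RP14} sharpened the general upper bound. Recently, Koyama and Watanabe~\cite{KW26} obtained a general lower bound from a protocol in which the holder of the strings decodes two candidate sequences.

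Mishra, Dey, Prabhakaran and Diggavi added an eavesdropper to the problem~\cite{MDPD14}. They distinguished \emph{2-privacy}, which must survive a collusion between Eve and either user, from \emph{1-privacy}, which need not. In~\cite{MDPD15} they studied the degraded channel, where a BEC($\epsilon_1$) from Alice to Bob is followed by a BEC($\epsilon_2$) to Eve, and placed the 1-private capacity between $\min\{\epsilon_1,\frac13\epsilon_2(1-\epsilon_1)\}$ and $\min\{\epsilon_1,\epsilon_2(1-\epsilon_1)\}$. Pei, Kang and Liu~\cite{PKL22} showed that the upper bound is achievable. The difficulty with this channel is that Bob's erasure pattern is what conceals his choice, and Eve knows part of that pattern. Both schemes deal with this by using a key shared with Alice, which is of no help if Alice and Eve collude. Indeed, the authors of~\cite[footnote~5]{MDPD17} suspected that the 2-private capacity is zero.

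In all these results the strings belong to the user at the channel input. The degraded channel gives a particular reason to try the other assignment. It has two sources of uncertainty: Alice does not know \emph{where} the erasures are, and Bob does not know \emph{what} was erased. A degraded Eve compromises only the first. If Bob holds the strings, the first protects the strings, and partial knowledge of it can be hashed away. The second, which is intact, then protects the choice.

Here we find the 1-private and 2-private capacities of this \emph{reverse} OT problem. To our knowledge it has not been posed before. Although OT of single bits can be reversed at no cost~\cite{WW06}, the string capacities in the two directions turn out to be quite different. Even without Eve, the reverse 1-of-2 capacity of BEC($\epsilon$) with $\epsilon\le\frac12$ is $h(\epsilon)-\epsilon$ rather than $\epsilon$, where $h$ is the binary entropy function.

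Our proofs build on two earlier ideas. The first is the exchange of hashes in~\cite{KW26}: the holder of the strings publishes a linear hash of a secret difference, and the other user adds it to a hash of her own sequence or not, according to her choice. For two strings, a binary alphabet and no Eve, our protocol is essentially theirs, with the channel turned around and the erasure pattern as the difference. We extend it to $N$ candidates and prove their joint secrecy against an eavesdropper. The second is the auxiliary variable in the upper bound of~\cite{RP14}. We derive bounds of that kind for the reverse wiretapped problem, including a new one for 1-privacy. They become tight when the auxiliary variable is itself a degraded erasure eavesdropper of a critical strength.

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:results} states the results. Achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}.

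\section{Problem Statement}
\label{sec:problem}

Fix a prime power $q$ and an integer $N\ge2$, and put $k:=N-1$. Logarithms are to base 2. Alice is the input terminal of a memoryless broadcast channel $p_{YZ|X}=p_{Y|X}\,p_{Z|Y}$ with input alphabet $\Fq$. Bob's output $Y$ is the erasure symbol $e$ with probability $\epsilon_1\in(0,1)$, and equals $X$ otherwise. Eve's output $Z$ takes finitely many values.

Our main case is the \emph{erasure cascade}, in which, for some $\epsilon_2\in(0,1]$ and all $x\in\Fq$,
\[
p_{Z|Y}(e|e)=1,\qquad p_{Z|Y}(e|x)=\epsilon_2,\qquad p_{Z|Y}(x|x)=1-\epsilon_2 .
\]
For $q=2$ this is the channel of~\cite{MDPD15}. More generally, we call $p_{Z|Y}$ \emph{symmetric} if the additive group of $\Fq$ acts on Eve's alphabet so that $p_{Z|Y}(z+a|y+a)=p_{Z|Y}(z|y)$ for all $a,y,z$, where $e+a:=e$. The erasure cascade is symmetric.

Bob holds $K=(K_0,\ldots,K_k)$, with each $K_j\in\Fq^m$. Alice holds $U\in\{0,\ldots,k\}$. These variables are independent and uniform. We write $\Kbar:=(K_j)_{j\ne U}$. Alice and Bob also have finite-valued private randomness $\omega_A$ and $\omega_B$, independent of each other, of the data and of the channel noise.

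\begin{definition}
An \emph{$(n,m)$-protocol} consists of $n$ uses of the broadcast channel, with finitely many public messages from Alice and Bob before, between and after them. Each channel input and each message is a function of what its sender knows at that time. Eve hears all messages and sends none. The \emph{rate} of the protocol is $r_n:=(m\log q)/n$.
\end{definition}

\begin{definition}
With $\bF$ denoting all public messages, the \emph{final views} are
\[
V_A:=(U,\omega_A,X^n,\bF),\qquad V_B:=(K,\omega_B,Y^n,\bF),\qquad V_E:=(Z^n,\bF).
\]
\end{definition}

Alice's output $\hat K_U$ is a function of $V_A$.

\begin{definition}
A rate $R$ is \emph{achievable with 1-privacy} if some sequence of $(n,m)$-protocols has $r_n\to R$ and
\begin{align}
P[\hat K_U\ne K_U]&\to0,\label{eq:c1}\\
I(U;V_B)&\to0,\label{eq:c2}\\
I(\Kbar;V_A)&\to0,\label{eq:c3}\\
I(K,U;V_E)&\to0.\label{eq:c4}
\end{align}
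It is \emph{achievable with 2-privacy} if the sequence also satisfies
\begin{align}
I(U;V_B,V_E)&\to0,\label{eq:c5}\\
I(\Kbar;V_A,V_E)&\to0.\label{eq:c6}
\end{align}
\end{definition}

\begin{definition}
The \emph{reverse OT capacities} $C_{1P}$ and $C_{2P}$ are the suprema of the rates achievable with 1-privacy and 2-privacy, respectively.
\end{definition}

\section{Summary of Results}
\label{sec:results}

Let $p^*:=1-q^{-k}$ and define
\[
f(p):=\begin{cases}\dfrac{h(p)+p\log p^*}{k}, & 0\le p\le p^*,\\[2mm] (1-p)\log q, & p^*\le p\le1.\end{cases}
\]
The second piece is the tangent to the first at $p^*$. Thus $f$ is concave, strictly so on $[0,p^*]$. It vanishes at $0$ and $1$ and is positive in between.

\begin{theorem}
\label{thm:cascade}
For the erasure cascade, let $\epsilon:=\epsilon_1+\epsilon_2(1-\epsilon_1)$ be Eve's overall erasure probability. Then
\[
C_{2P}=\epsilon\, f\!\left(\frac{\epsilon_1}{\epsilon}\right),\qquad
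C_{1P}=\min\left\{f(\epsilon_1),\ \frac{\epsilon_2(1-\epsilon_1)\log q+(N-1)\,C_{2P}}{N}\right\}.
\]
\end{theorem}

The quantity $\epsilon_2(1-\epsilon_1)\log q$ is the secret key capacity of the channel~\cite{Maurer93,AC93}. Both reverse capacities equal it when $\epsilon_1/\epsilon\ge p^*$, and both are smaller otherwise. In the latter case $C_{2P}<C_{1P}$ unless $\epsilon_2=1$.

In the setting of~\cite{MDPD15}, where $q=N=2$, the theorem gives
\[
C_{2P}=\begin{cases}\epsilon\,h(\epsilon_1/\epsilon)-\epsilon_1, & \epsilon_1<\epsilon_2(1-\epsilon_1),\\ \epsilon_2(1-\epsilon_1), & \epsilon_1\ge\epsilon_2(1-\epsilon_1).\end{cases}
\]
The forward 1-private capacity is $\min\{\epsilon_1,\epsilon_2(1-\epsilon_1)\}$~\cite{MDPD15,PKL22}. So in the second regime, reversing the roles keeps the rate and adds security against collusion. In the first regime it also raises the rate, because $h(p)>2p$ for $0<p<\frac12$. There $C_{2P}/\epsilon_1\ge\log(\epsilon_2/\epsilon_1)-1$, which is unbounded as $\epsilon_1\to0$ with $\epsilon_2$ fixed. For example, at $(\epsilon_1,\epsilon_2)=(\frac13,\frac34)$ the forward capacity is $\frac13$, while $C_{2P}\approx0.476$ and $C_{1P}\approx0.488$.

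Our proof of the bound $f(\epsilon_1)$ uses only \eqref{eq:c1}--\eqref{eq:c3}. Taking $\epsilon_2=1$, we see that $f(\epsilon_1)$ is also the two-party reverse capacity. For $q=N=2$ and $\epsilon_1<\frac12$ it equals $h(\epsilon_1)-\epsilon_1$. This is strictly below $\min\{h(\epsilon_1),1-\epsilon_1\}$, which is the expression in the upper bound of~\cite{AC13} with the roles exchanged.

The same formulas hold for many other eavesdroppers. From now on, $X,Y,Z$ without subscripts refer to one channel use with uniform input. Let
\[
\pi:=P[Y=e\mid X,Z]
\]
be the probability that Alice and Eve together assign to an erasure at Bob. Note that $\mathbb{E}\pi=\epsilon_1$. Define
\[
R_2:=\mathbb{E}f(\pi),\qquad R_E:=\frac{I(X;Y|Z)+kR_2}{N},\qquad R_1:=\min\{f(\epsilon_1),R_E\}.
\]

\begin{theorem}
\label{thm:general}
If $p_{Z|Y}$ is symmetric and $\pi\le p^*$ with probability one, then $C_{2P}=R_2$ and $C_{1P}=R_1$.
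\end{theorem}

A fixed symmetric $p_{Z|Y}$ with positive entries satisfies this condition once $\epsilon_1$ is small enough or $N$ is large enough. For the erasure cascade, $\pi$ equals $\epsilon_1/\epsilon$ with probability $\epsilon$ and is $0$ otherwise, and $I(X;Y|Z)=\epsilon_2(1-\epsilon_1)\log q$. Hence Theorem~\ref{thm:general} contains the case $\epsilon_1/\epsilon\le p^*$ of Theorem~\ref{thm:cascade}. Concavity gives $f(\epsilon_1)\ge\epsilon f(\epsilon_1/\epsilon)$, so the remaining case of Theorem~\ref{thm:cascade} is the statement
\begin{equation}
C_{1P}=C_{2P}=\epsilon_2(1-\epsilon_1)\log q\qquad\text{if }\epsilon_1/\epsilon>p^*.\label{eq:heavy}
\end{equation}
We prove Theorem~\ref{thm:general} and \eqref{eq:heavy}. We make no claim about malicious users, or about the value of the 2-private capacity in the forward direction.

\section{Achievability of Theorems~\ref{thm:cascade} and~\ref{thm:general}}
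\label{sec:ach}

We first explain the protocol informally. Alice sends a uniform vector $\bX=X^n$, and Bob sees it outside a set $E$ of erased positions. Bob will end up with $N$ completions $\bB_0,\ldots,\bB_k$ of what he received. The completion $\bB_U$ is the true one, but he cannot tell which that is. He encrypts $K_j$ with a hash of $\bB_j$.

Bob chooses the differences $\bD_j=\bB_j-\bB_0$ himself. They must vanish outside $E$. At each position of $E$ he picks them at random, subject to their not all being zero, so that they carry the full entropy of the erasure pattern. Given the channel observations of Alice and Eve, their entropy per position is $\mathbb{E}h(\pi)+\epsilon_1\log(q^k-1)$. As in~\cite{KW26}, Bob publishes a syndrome of each difference. This lets Alice compute the syndrome of $\bB_0=\bX-\bD_U$, from which Bob fills in his erasures. The $k$ syndromes reveal about $k\epsilon_1\log q$ bits per position. When $\pi\le p^*$, what remains is $kR_2$, and this is shared among the $k$ strings that Alice must not learn.

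Unlike the forward schemes of~\cite{MDPD15,PKL22}, the protocol spends no key on the choice. Alice's choice is masked by the erased symbols, and these never reach a degraded Eve.

\begin{protocol}
\label{prot}
Let $r,\gamma>0$, $m=\lfloor nr/\log q\rfloor$ and $\ell=\lceil n(\epsilon_1+\gamma/\log q)\rceil$. All arithmetic is over $\Fq$.
\begin{description}
\item[\textbf{Alice}] Sends a uniform $\bX\in\Fq^n$ over the broadcast channel.

\item[\textbf{Bob}] Sets $E:=\{i:Y_i=e\}$. He forms an $n\times k$ matrix whose rows outside $E$ are zero and whose rows in $E$ are independent and uniform on $\Fq^k\setminus\{0\}$. Its columns are $\bD_1,\ldots,\bD_k$, and $\bD_0:=0$. He draws independent uniform matrices $M\in\Fq^{\ell\times n}$ and $G_0,\ldots,G_k\in\Fq^{m\times n}$. He publishes $M,G_0,\ldots,G_k$ and
\[
\sigma_j:=M\bD_j,\qquad j=0,\ldots,k.
\]

\item[\textbf{Alice}] Publishes $\tau:=M\bX-\sigma_U$.

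\item[\textbf{Bob}] Aborts if the columns of $M$ indexed by $E$ are linearly dependent. Otherwise he finds the unique $\bB_0$ that agrees with $Y^n$ outside $E$ and satisfies $M\bB_0=\tau$. He sets $\bB_j:=\bB_0+\bD_j$ and publishes
\[
K_j+G_j\bB_j,\qquad j=0,\ldots,k.
\]

\item[\textbf{Alice}] Subtracts $G_U\bX$ from the ciphertext with index $U$ and outputs the result.
\end{description}
\end{protocol}

\begin{lemma}
\label{lem:ach}
Suppose $\pi\le p^*$ with probability one. With $\gamma$ small enough, Protocol~\ref{prot} achieves any positive rate $r<R_2$ with 2-privacy, and any positive rate $r<R_1$ with 1-privacy.
\end{lemma}

The full proof is in Appendix~\ref{app:ach}. In outline:
\begin{itemize}
\item Condition \eqref{eq:c1} holds because $\ell$ exceeds $|E|$ by a linear margin with high probability, and $\bB_U=\bX$ unless Bob aborts.
\item Conditions \eqref{eq:c2} and \eqref{eq:c5} hold because $\bX$ is uniform on $E$ given everything Bob and Eve observed, and $\bD_U$ is supported on $E$.
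\item Conditions \eqref{eq:c3} and \eqref{eq:c6} come from hashing the $k$ differences $\bB_j-\bX$, $j\ne U$. They need $r<f(\epsilon_1)$ and $r<R_2$, respectively.
\item Condition \eqref{eq:c4} comes from hashing all $N$ completions, and needs $r<R_E$.
\end{itemize}
The same matrix $M$ acts on every candidate. The last two steps therefore need entropy bounds for all linear combinations of the candidates, and these follow from the symmetry of Bob's choice of differences.

When $\epsilon_1/\epsilon>p^*$, Bob has more erasures than are useful, and he discards some of them.

\begin{lemma}
\label{lem:thin}
For an erasure cascade with $\epsilon_1/\epsilon>p^*$, we have $C_{2P}\ge\epsilon_2(1-\epsilon_1)\log q$.
\end{lemma}

\begin{proof}
The hypothesis says that $\theta:=\epsilon_2(1-\epsilon_1)(q^k-1)/\epsilon_1$ is less than 1. After Alice sends a uniform $\bX$, Bob keeps every unerased position, keeps each erased position independently with probability $\theta$, and publishes the set of kept positions. Each position is kept with probability $\kappa:=1-\epsilon_1+\theta\epsilon_1$.

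The published set is independent of $(K,U)$. Conditioned on it, the positions are independent, and each kept position is distributed as one use, with uniform input, of the cascade with parameters $\epsilon_1':=\theta\epsilon_1/\kappa$ and $\epsilon_2$. Since $\epsilon_1'=(q^k-1)\,\epsilon_2(1-\epsilon_1')$, the new cascade has $\pi\in\{0,p^*\}$ and $R_2=\epsilon_2(1-\epsilon_1')\log q$.

Fix $0<\kappa'<\kappa$. The users run the rest of Protocol~\ref{prot} on the first $\lfloor n\kappa'\rfloor$ kept positions. If there are too few they stop, which has vanishing probability and reveals nothing about $(K,U)$. Given the published set, the unused positions are independent of this run, so they add no leakage. By Lemma~\ref{lem:ach}, every rate below $\kappa'\epsilon_2(1-\epsilon_1')\log q$ is achievable with 2-privacy. Now let $\kappa'\to\kappa$ and use $\kappa(1-\epsilon_1')=1-\epsilon_1$.
\end{proof}

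\section{Converse of Theorems~\ref{thm:cascade} and~\ref{thm:general}}
\label{sec:conv}

Fix a sequence of protocols with $r_n\to R$ that satisfies \eqref{eq:c1} and \eqref{eq:c2}. We introduce a fictitious eavesdropper, who plays the part of the auxiliary variable in~\cite{RP14}. Her observation $W^n$ is obtained by erasing each $Y_i$ independently with probability $\eta$.

Her uncertainty about the chosen string is limited by the secret key capacity against her. She knows no more about $U$ than Bob does, so the same limit applies to the other strings. Any secrecy beyond this must come from what she knows and the real adversary does not. The next two lemmas bound these two contributions.

\begin{lemma}
\label{lem:key}
For any $\eta\in[0,1]$, put $S:=I(X;Y|W)=\eta(1-\epsilon_1)\log q$. Then
\begin{align}
H(K_U|U,W^n,\bF)&\le nS+o(n),\label{eq:k1}\\
H(\Kbar|U,W^n,\bF)&\le knS+o(n),\label{eq:k2}\\
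H(K|W^n,\bF)&\le NnS+o(n).\label{eq:k3}
\end{align}
\end{lemma}

\begin{proof}
We first show, by the usual argument for secret keys~\cite{Maurer93,AC93}, that
\begin{equation}
I(V_A;V_B|W^n,\bF)\le nS.\label{eq:mono}
\end{equation}
At any moment of the protocol, let $\alpha=(U,\omega_A)$, let $\beta$ consist of $(K,\omega_B)$ and Bob's channel outputs so far, and let $\zeta$ consist of the messages and the symbols $W_i$ so far. Initially $I(\alpha;\beta|\zeta)=0$, and at the end it equals the left side of \eqref{eq:mono}. A public message is a function of $(\alpha,\zeta)$ or of $(\beta,\zeta)$, so appending it to $\zeta$ cannot increase this quantity. The $i$th channel use changes it to
\[
I(\alpha;\beta|\zeta,W_i)+I(\alpha;Y_i|\beta,\zeta,W_i).
\]
The first term is at most $I(\alpha,W_i;\beta|\zeta)=I(\alpha;\beta|\zeta)$, because $W_i$ is produced from $(\alpha,\zeta)$ and fresh noise. For the second, let $E_i$ be the indicator of $Y_i=e$. Given $W_i$, this indicator is independent of $(\alpha,\beta,\zeta)$. So the second term is at most
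\[
H(Y_i|E_i,W_i)\le P[Y_i\ne e,W_i=e]\log q=S.
\]
This proves \eqref{eq:mono}. Since $U$ is part of $V_A$, Fano's inequality gives
\[
H(K_U|U,W^n,\bF)\le I(V_B;V_A|U,W^n,\bF)+H(K_U|V_A)\le nS+o(n),
\]
which is \eqref{eq:k1}.

Next, $U-V_B-W^n$ is a Markov chain, so $I(U;K,W^n,\bF)\le I(U;V_B)\to0$. By Pinsker's inequality, conditioning on $U=u$ changes the law of $(K,W^n,\bF)$ by $o(1)$ in variational distance. Since $m=O(n)$, Lemma~\ref{lem:cont} in Appendix~\ref{app:useful} yields
\[
H(K_j|W^n,\bF,U=u)=H(K_j|W^n,\bF)+o(n)\qquad\text{for all }j,u.
\]
Taking $u=j$, we can rewrite \eqref{eq:k1} as $\sum_jH(K_j|W^n,\bF)\le NnS+o(n)$, which implies \eqref{eq:k3}. Finally,
\[
H(\Kbar|U,W^n,\bF)\le\frac1N\sum_u\sum_{j\ne u}H(K_j|W^n,\bF,U=u)=\frac kN\sum_jH(K_j|W^n,\bF)+o(n),
\]
which implies \eqref{eq:k2}.
\end{proof}

For the erasure cascade we may take $\eta=\epsilon_2$ and $W^n=Z^n$. Then \eqref{eq:c4} and \eqref{eq:k1} give
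\[
m\log q\le I(K,U;V_E)+H(K_U|U,Z^n,\bF)\le n\epsilon_2(1-\epsilon_1)\log q+o(n).
\]
Together with Lemma~\ref{lem:thin} and $C_{2P}\le C_{1P}$, this proves \eqref{eq:heavy}. Likewise, \eqref{eq:c3} and \eqref{eq:k2} with $\eta=1$ give $R\le(1-\epsilon_1)\log q$. This is the two-party bound $f(\epsilon_1)$ for $\epsilon_1\ge p^*$.

From here on, assume the hypotheses of Theorem~\ref{thm:general} and set
\[
\eta:=\frac{\epsilon_1}{(1-\epsilon_1)(q^k-1)}.
\]
By Bayes' rule, the condition $\pi\le p^*$ is equivalent to
\[
p_{Z|Y}(z|x)\ge\eta\,p_{Z|Y}(z|e)\qquad\text{for all $x\in\Fq$ and all $z$.}
\]
Summing over $z$ shows that $\eta\le1$. If $\eta<1$, define a channel from $W$ to $Z$ by
\[
p_{Z|W}(z|e):=p_{Z|Y}(z|e),\qquad p_{Z|W}(z|x):=\frac{p_{Z|Y}(z|x)-\eta\,p_{Z|Y}(z|e)}{1-\eta}.
\]
If $\eta=1$, all rows of $p_{Z|Y}$ are equal, and we take $p_{Z|W}:=p_{Z|Y}$. In both cases $p_{Z|W}$ is symmetric, and passing $W$ through it reproduces $p_{Z|Y}$. We may therefore assume that each channel use is generated as $X_i\to Y_i\to W_i\to Z_i$.

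This choice of $\eta$ makes $P[W=e]=\epsilon_1/p^*$ and $P[Y=e|W=e]=p^*$. Using $k\log q=-\log(1-p^*)$, we get
\begin{equation}
kS-H(Y|X,W)=\frac{\epsilon_1}{p^*}\Big(k(1-p^*)\log q-h(p^*)\Big)=\epsilon_1\log p^*.\label{eq:crit}
\end{equation}

\begin{lemma}
\label{lem:gap}
Let either $T_i=Z_i$ for all $i$, or $T_i$ be constant for all $i$. Then
\begin{align}
I(V_B;W^n|V_A,T^n)&\le n\,I(Y;W|X,T),\label{eq:g1}\\
I(V_B;W^n|T^n)&\le n\,I(X,Y;W|T).\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
No action of Alice or Bob depends on $(W^n,Z^n)$. Hence, given $(V_A,V_B)$, the pairs $(W_i,T_i)$ are independent, and the law of the $i$th pair depends only on $Y_i$. It follows that
\[
H(W^n|V_A,V_B,T^n)=H(W^n|V_B,T^n)=\sum_iH(W_i|X_i,Y_i,T_i).
\]
Also, $H(W^n|V_A,T^n)\le\sum_iH(W_i|X_i,T_i)$ and $H(W^n|T^n)\le\sum_iH(W_i|T_i)$. By symmetry, $H(W_i|X_i,Y_i,T_i)$ and $H(W_i|X_i,T_i)$ do not depend on the law of $X_i$. The entropy $H(W_i|T_i)$ is concave in the law of $X_i$ and invariant under its translations, so it is largest when $X_i$ is uniform. Both bounds follow by subtraction.
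\end{proof}

\emph{Secrecy against Alice.} Take $T=Z$ if \eqref{eq:c6} is assumed, and $T$ constant if only \eqref{eq:c3} is. By \eqref{eq:g1} and \eqref{eq:k2},
\begin{align*}
km\log q&=I(\Kbar;V_A,T^n)+I(\Kbar;W^n|V_A,T^n)+H(\Kbar|V_A,T^n,W^n)\\
&\le n\big[I(Y;W|X,T)+kS\big]+o(n).
\end{align*}
Since $H(Y|X,W,T)=H(Y|X,W)$, equation \eqref{eq:crit} gives
\begin{equation}
I(Y;W|X,T)+kS=H(Y|X,T)+\epsilon_1\log p^*=\begin{cases}kR_2,&T=Z,\\ kf(\epsilon_1),&T\text{ constant}.\end{cases}\label{eq:value}
\end{equation}
Here we used $H(Y|X,Z)=\mathbb{E}h(\pi)$, $H(Y|X)=h(\epsilon_1)$ and $\epsilon_1=\mathbb{E}\pi\le p^*$. Thus $C_{2P}\le R_2$ and $C_{1P}\le f(\epsilon_1)$.

\emph{Secrecy against Eve alone.} Since $(K,\bF)$ is part of $V_B$, we have $I(K;W^n|Z^n,\bF)\le I(V_B;W^n|Z^n)$. By \eqref{eq:c4}, \eqref{eq:g2} and \eqref{eq:k3},
\begin{align*}
Nm\log q&=I(K;V_E)+I(K;W^n|Z^n,\bF)+H(K|W^n,Z^n,\bF)\\
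&\le n\big[I(X,Y;W|Z)+NS\big]+o(n)\\
&=n\big[I(X;W|Z)+S\big]+n\big[I(Y;W|X,Z)+kS\big]+o(n).
\end{align*}
The first bracket equals $I(X;Y|Z)$, by the Markov chain $X-Y-W-Z$. The second equals $kR_2$, by \eqref{eq:value}. Hence $C_{1P}\le R_E$. With Lemma~\ref{lem:ach}, this proves Theorem~\ref{thm:general}, and so also Theorem~\ref{thm:cascade}.

\appendices

\section{Proof of Lemma~\ref{lem:ach}}
\label{app:ach}

Put $a_0:=\epsilon_1\log q$. Whether or not Bob aborts, define
\[
\bB_j:=\bX+\bD_j-\bD_U,\qquad j=0,\ldots,k.
\]
This $\bB_0$ agrees with $Y^n$ outside $E$ and satisfies $M\bB_0=\tau$. So these are the vectors that Bob computes when he does not abort.

\subsection{Entropy estimates}

Condition on $U=u$. The variables at different positions are then i.i.d. Let $(X,Y,Z,D_0,\ldots,D_k)$ denote those at one position, and put
\[
A:=(D_j-D_u)_{j\ne u}\in\Fq^k,\qquad B:=(X+D_j-D_u)_{j=0}^k\in\Fq^N.
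\]
For a random vector $Q\in\Fq^d$ and a subspace $L\subseteq\Fq^d$, write $Q_L:=(Q\cdot\lambda)_{\lambda\in L}$. If the coordinates of $Q$ are exchangeable given $T$, the terms in the chain rule for $H(Q|T)$ are nonincreasing, and so
\begin{equation}
H(\text{first $s$ coordinates of }Q\mid T)\ge\frac sd\,H(Q|T).\label{eq:han}
\end{equation}

The vector $A$ is an invertible linear image of $(D_1,\ldots,D_k)$. Given $(X,Y,Z)$, it is therefore $0$ if $Y\ne e$ and uniform on $\Fq^k\setminus\{0\}$ if $Y=e$. Since $\log(q^k-1)=\log p^*+k\log q$ and $\pi,\epsilon_1\le p^*$, we obtain
\[
H(A|X,Z)=\mathbb{E}h(\pi)+\epsilon_1\log(q^k-1)=k(R_2+a_0),\qquad H(A|X)=k(f(\epsilon_1)+a_0).
\]
The conditional laws of $A$ are invariant under all invertible linear maps. Hence, if $\dim L=s$, then $A_L$ has the same conditional entropies as the first $s$ coordinates of $A$. By \eqref{eq:han},
\begin{equation}
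H(A_L|X,Z)\ge s(R_2+a_0),\qquad H(A_L|X)\ge s(f(\epsilon_1)+a_0).\label{eq:entA}
\end{equation}

The vector $B$ is in bijection with $(X,A)$, and $H(X|Z)=I(X;Y|Z)+a_0$. Therefore
\begin{equation}
H(B|Z)=H(X|Z)+H(A|X,Z)=N(R_E+a_0).\label{eq:HB}
\end{equation}
Given $(Y,Z)$, the vector $B$ equals $(Y,\ldots,Y)$ if $Y\ne e$, and is uniform on the nonconstant vectors if $Y=e$. So its law given $Z$ is invariant under every invertible linear map that fixes $(1,\ldots,1)$. Such maps include the coordinate permutations. Let $L\subseteq\Fq^N$ have dimension $s\ge1$, and let $L_0$ be the hyperplane of vectors with coordinate sum zero. There are two cases.

If $L\not\subseteq L_0$, then $L$ has a basis $\lambda_1,\ldots,\lambda_s$ of vectors with coordinate sum 1. Extend it by standard basis vectors to a basis $\lambda_1,\ldots,\lambda_N$ of $\Fq^N$. The map $B\mapsto(B\cdot\lambda_1,\ldots,B\cdot\lambda_N)$ is invertible and fixes $(1,\ldots,1)$. By \eqref{eq:han} and \eqref{eq:HB},
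\begin{equation}
H(B_L|Z)\ge s(R_E+a_0)\qquad\text{if }L\not\subseteq L_0.\label{eq:entB1}
\end{equation}

If $L\subseteq L_0$, then $B\cdot\lambda=A\cdot(\lambda_j)_{j\ne u}$ for every $\lambda=(\lambda_j)_{j=0}^k\in L$, and deleting coordinate $u$ is injective on $L_0$. By \eqref{eq:entA},
\begin{equation}
H(B_L|Z)\ge s(R_2+a_0)\qquad\text{if }L\subseteq L_0.\label{eq:entB2}
\end{equation}

We also need $0<R_2\le R_E$. Positivity holds because $\mathbb{E}\pi>0$ and $f>0$ on $(0,p^*]$. Given $Z$, each coordinate of $B$ has the law of $X$, so $H(B|Z)\le NH(X|Z)$. By \eqref{eq:HB}, this says $R_E\le I(X;Y|Z)$. As $NR_E=I(X;Y|Z)+kR_2$, it follows that $R_2\le R_E$.

\subsection{Verification of the conditions}

Choose $0<\gamma<R_2$ so that $r+\gamma<R_2$ for 2-privacy, or $r+\gamma<R_1$ for 1-privacy. In both cases $r+\gamma<R_E$. We will apply Lemma~\ref{lem:hash} of Appendix~\ref{app:useful} with $a=a_0+\gamma$.

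\begin{enumerate}
\item \emph{Correctness.} By a union bound over the nonzero vectors supported on $E$, Bob aborts with conditional probability at most $q^{|E|-\ell}$. By Hoeffding's inequality for $|E|$, the overall probability of an abort is $2^{-\Omega(n)}$. Otherwise Alice's output is correct, since $\bB_U=\bX$. This proves \eqref{eq:c1}.

\item \emph{Privacy of the choice.} The tuple $\Xi:=(K,\omega_B,Y^n,Z^n)$ is independent of $U$ and determines $\bD_0,\ldots,\bD_k$. Because the channel is degraded, $\bX$ is uniform, given $(\Xi,U)$, on the vectors that agree with $Y^n$ outside $E$. This set is invariant under translation by $\bD_U$, so $\bB_0$ is uniform on it too. Hence $(\Xi,\bB_0)$ is independent of $U$. As $\tau=M\bB_0$, both $V_B$ and $V_E$ are functions of $(\Xi,\bB_0)$. Thus $I(U;V_B,V_E)=0$, which proves \eqref{eq:c2} and \eqref{eq:c5}.

\item \emph{Privacy of the other strings.} Consider the modified execution in which $K_j+G_j\bB_j$ is always published. Given $U=u$, it differs from the real execution with probability $2^{-\Omega(n)}$. Let $T=(X,Z)$ for 2-privacy and $T=X$ for 1-privacy. Let $\bA$ be the matrix with columns $\bA_j:=\bD_j-\bD_u$, $j\ne u$.

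By \eqref{eq:entA}, $H(A_L|T)>(a+r)\dim L$ for every nonzero $L$. So Lemma~\ref{lem:hash} shows that, up to variational distance $2^{-\Omega(n)}$, the tuple $(M\bA,(G_j\bA_j)_{j\ne u})$ is uniform and independent of $(T^n,M,G_0,\ldots,G_k,K)$. We could append $G_u$ and $K$ here because they are independent of all the other variables involved.

Each $\sigma_j$ is a function of $M\bA$, and $\bB_j=\bX+\bA_j$ for $j\neq u$. The adversary's view, which is $(V_A,V_E)$ or $V_A$ respectively, is therefore a function of
\[
T^n,\quad M,\quad G_0,\ldots,G_k,\quad M\bA,\quad K_u,\quad (K_j+G_j\bA_j)_{j\ne u}.
\]
(Alice uses no private randomness other than $\bX$.) If the tuple above were exactly uniform and independent, this list would be independent of $(K_j)_{j\ne u}$. Since $m=O(n)$, Lemma~\ref{lem:cont} shows that the real leakage given $U=u$ is $2^{-\Omega(n)}$. As $\Kbar$ is independent of $U$, averaging over $u$ proves \eqref{eq:c3} and \eqref{eq:c6} for 2-privacy, and \eqref{eq:c3} for 1-privacy.

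\item \emph{Privacy against Eve.} Again use the modified execution and condition on $U=u$. Let $\bB$ be the matrix with columns $\bB_0,\ldots,\bB_k$, and take $T=Z$. If $L\not\subseteq L_0$, the hypothesis of Lemma~\ref{lem:hash} holds by \eqref{eq:entB1} and $r+\gamma<R_E$. If $L\subseteq L_0$, then $L$ contains no standard basis vector, and the hypothesis holds by \eqref{eq:entB2} and $\gamma<R_2$.

So $(M\bB,(G_j\bB_j)_{j=0}^k)$ is within $2^{-\Omega(n)}$ of being uniform and independent of $(Z^n,M,G_0,\ldots,G_k,K)$. The messages $\tau=M\bB_0$ and $\sigma_j=M\bB_j-M\bB_0$ are functions of $M\bB$. As in the previous step, $I(K;V_E|U)\to0$. By step 2, $I(U;V_E)=0$. This proves \eqref{eq:c4}.\qed
\end{enumerate}

\section{Two Useful Lemmas}
\label{app:useful}

The first lemma is a form of privacy amplification~\cite{BBCM95} for several correlated strings, in the spirit of the distributed leftover hash lemma~\cite{Wull07}. Because one hash function is shared by all the strings, its hypothesis ranges over subspaces rather than subsets. For a subspace $L\subseteq\Fq^d$, let $\nu(L)\le\dim L$ be the number of standard basis vectors that lie in $L$.

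\begin{lemma}
\label{lem:hash}
Let $(Q^{(i)},T_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of a finite-valued pair $(Q,T)$ with $Q\in\Fq^d$. Let $\mathbf{Q}$ be the $n\times d$ matrix with rows $Q^{(i)}$, and denote its columns by $\mathbf{Q}_1,\ldots,\mathbf{Q}_d$. Let $M\in\Fq^{\ell\times n}$ and $G_1,\ldots,G_d\in\Fq^{m\times n}$ be uniform, and independent of each other and of $(\mathbf{Q},T^n)$. Suppose that $(\ell\log q)/n\to a$, that $(m\log q)/n\to r$, and that
\[
H(Q_L|T)>a\dim L+r\,\nu(L)\qquad\text{for every nonzero subspace }L\subseteq\Fq^d.
\]
Then $O:=(M\mathbf{Q},G_1\mathbf{Q}_1,\ldots,G_d\mathbf{Q}_d)$ is within variational distance $2^{-\Omega(n)}$ of being uniform and independent of $(T^n,M,G_1,\ldots,G_d)$.
\end{lemma}

\begin{proof}
There are finitely many subspaces, so we can pick $\delta>0$ such that each inequality in the hypothesis holds with slack at least $3\delta$. For an $n\times d$ matrix $v$, write $v_L:=(v\lambda)_{\lambda\in L}$. Call $v$ \emph{typical} for $t$ if
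\[
P[\mathbf{Q}_L=v_L\mid T^n=t]\le2^{-n(H(Q_L|T)-\delta)}\qquad\text{for every }L\ne0.
\]
By Hoeffding's inequality, $\mathbf{Q}$ is typical for $T^n$ except with probability $2^{-\Omega(n)}$.

Fix $t$. Let $\mu$ be the law of $\mathbf{Q}$ given $T^n=t$, restricted to typical matrices, and let $w_t\le1$ be its total mass. Let $\hat\mu$ be the image of $\mu$ under the hash. It is a random measure on a set of size $J:=q^{(\ell+m)d}$.

For two matrices $v,v'$, let $L:=\{\lambda:(v-v')\lambda=0\}$. Then $v-v'$ has rank $d-\dim L$ and exactly $d-\nu(L)$ nonzero columns. So the hashes of $v$ and $v'$ coincide with probability
\[
q^{-\ell(d-\dim L)}\,q^{-m(d-\nu(L))}=J^{-1}q^{\ell\dim L+m\nu(L)}.
\]
The pairs with $L=0$ have total $\mu\times\mu$ mass at most $w_t^2$. The pairs with a given $L\ne0$ satisfy $v_L=v'_L$, so by typicality they have total mass at most $2^{-n(H(Q_L|T)-\delta)}$. Hence, for large $n$,
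\[
J\,\mathbb{E}\sum_o\hat\mu(o)^2\le w_t^2+\sum_{L\ne0}2^{-n(H(Q_L|T)-\delta)}q^{\ell\dim L+m\nu(L)}\le w_t^2+c\,2^{-n\delta},
\]
where $c$ is the number of subspaces of $\Fq^d$. By the Cauchy--Schwarz inequality,
\[
\mathbb{E}\sum_o\Big|\hat\mu(o)-\frac{w_t}{J}\Big|\le\Big(J\,\mathbb{E}\sum_o\hat\mu(o)^2-w_t^2\Big)^{1/2}\le\sqrt c\;2^{-n\delta/2}.
\]
Restoring the atypical matrices and replacing $w_t/J$ by $1/J$ adds at most $2(1-w_t)$. Averaging over $t$ completes the proof.
\end{proof}

The second lemma is a standard continuity bound for conditional entropy.

\begin{lemma}
\label{lem:cont}
Let $(Q,T)$ and $(Q',T')$ be finite-valued pairs whose laws are at variational distance $\delta$, with $Q,Q'$ taking values in a set $\mathcal{Q}$. Then
\[
|H(Q|T)-H(Q'|T')|\le h(\delta)+\delta\log|\mathcal{Q}|.
\]
\end{lemma}

\begin{proof}
Couple the two pairs so that they differ with probability $\delta$, and let $J$ be the indicator that they differ. Then
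\[
H(Q|T)\le H(J)+H(Q|T,J)\le h(\delta)+\delta\log|\mathcal{Q}|+(1-\delta)H(Q'|T',J=0).
\]
The last term is at most $H(Q'|T',J)\le H(Q'|T')$. Exchanging the two pairs gives the other direction.
\end{proof}

\end{document}
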